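# False Holes in the Robust Density-Aware Distance (RDAD) Filtration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RDAD filtration of Siu, Samorodnitsky, Yu and Yao gives long persistences to holes surrounded by dense regions. We ask what it reports for a density on $\mathbb R^D$ that has no holes. In dimension $D-1$ we prove a converse to the known detection guarantee, for every bounded density and every finite sample. It implies that densities with convex superlevel sets have persistences at most $16(m/\omega_D)^{1/D}$ in that dimension, where $m$ is the mass parameter and $\omega_D$ is the volume of the unit ball. This is sharp up to the absolute constant. In lower dimensions there is no bound at all: up to a shift and an arbitrarily small error, the diagrams of any continuous function on a ball in $\mathbb R^{D-1}$ are the RDAD diagrams of a log-concave density. Nevertheless, for log-concave densities, the ratio of death time to birth time is bounded in all dimensions by a constant depending only on $D$.

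## 1 Introduction

Topological data analysis describes a dataset through its components, loops and voids, and usually ranks them by persistence. For this ranking to be informative, true holes should persist for a long time, and long persistence should indicate a true hole.

The distance filtration and the distance-to-measure (DTM) filtration [6] fail the first requirement when holes are small. Siu, Samorodnitsky, Yu and Yao [14] therefore introduced the RDAD filtration, which combines DTM with weighted distances in the sense of Bell et al. [2], using the weight $f^{1/D}$ for a density $f$. Under suitable conditions, a hole of inradius $r$ enclosed by a region of density at least $t$ has persistence at least $t^{1/D}r/\sqrt2$, less an error term [14, Corollary 3].

However, the weights put the second requirement at risk. A point of low density counts as close to places that are far from it, so the tail of a distribution can reshape the filtration at its center.

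Related effects have been noticed before. Terrell and Scott [15] found such non-locality in variable kernel density estimators, and Hickok [9] observed that density-weighted balls around outliers can engulf true features. Upper bounds on persistence are known for unweighted filtrations. The closest to ours is due to Balitskiy, Coskunuzer and Mémoli [1], who show that the distance filtration of a compact set has no reduced homology beyond the Hausdorff distance from the set to its convex hull. We know of no comparable bound for RDAD, and of no study of the holes that it creates.

In the present work, we test RDAD on densities without holes and obtain three results.

First, long-lived voids are reliable. A $(D-1)$-dimensional class of persistence greater than $p$ forces a nearly empty ball of radius $r$ inside the convex hull of some set $\{f\ge t\}$, with $t^{1/D}r>p/16$. False voids do occur, even for the standard Gaussian, but their persistence is $O(m^{1/D})$. See Theorem 2 and its corollaries.

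Second, persistence is unreliable in every lower dimension. A log-concave density has a convex DTM function, yet its RDAD diagrams can imitate those of any compact subset of $\mathbb R^{D-1}$ at any magnification. See Theorem 6.

Third, these false holes can be recognized on a logarithmic scale. For log-concave densities, the ratio of death to birth is bounded independently of the density and of $m$. See Theorem 8. This ratio has been used to separate signal from sampling noise [3, 4]. Here it controls an error that remains with infinite data.

Section 2 gives background, Section 3 defines the quantity that controls voids, and Section 4 states the results. Sections 5 and 6 contain a discussion and the conclusion. The proofs are in Appendix A.

## 2 Background

Throughout, $D\ge2$ and $0<m<1$. We write $B(z,r)$ and $\bar B(z,r)$ for open and closed balls, and put
$$r_m=(m/\omega_D)^{1/D},\qquad \kappa_m=\sqrt{D/(D+2)}\;r_m .$$

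### 2.1 Persistent Homology

Homology has coefficients in a field. A continuous function $\phi$ with compact sublevel sets, on a Euclidean space or a closed ball, has a persistence diagram $\mathrm{Dgm}_k(\phi)$ in each dimension $k$. A point $(\beta,\delta)$ of the diagram has birth time $\beta$, death time $\delta$ and persistence $\delta-\beta$.

If the sublevel homology modules of two such functions are $\varepsilon$-interleaved, the bottleneck distance $W_\infty$ between their diagrams is at most $\varepsilon$ [7]. This applies in particular when the functions differ by at most $\varepsilon$.

We call a $(D-1)$-dimensional class in $\mathbb R^D$ a *void*. If $\phi\le\beta$ on a sphere and $\phi=\delta>\beta$ at its center, then some void is born by time $\beta$ and does not die before time $\delta$.

### 2.2 Specific Filtrations

Let $\mu$ be a probability measure, and let $Y\ge0$ be a function with distribution function $F$ under $\mu$. Define $T_m(Y)\ge0$ by
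$$
T_m(Y)^2=\frac1m\int_0^mF^{-1}(q)^2dq
=\int_0^\infty\Big(1-\frac{F(r)}m\Big)_+2r\,dr
=\max_{\tau\ge0}\Big[\tau-\frac1m\int(\tau-Y^2)_+d\mu\Big].\tag{1}
$$
The second equality is Fubini's theorem. The third, familiar from [13], holds because the bracket equals $\int_0^\tau(1-F(\sqrt s)/m)\,ds$. Minkowski's inequality and (1) give, for $c\geq0$ and $r,t>0$,
$$Y\le Y'+c\ \Longrightarrow\ T_m(Y)\le T_m(Y')+c,\tag{2}$$
$$F(r)\ge m\ \Longrightarrow\ T_m(Y)\le r,\qquad T_m(Y)\le t\ \Longrightarrow\ F(\sqrt2\,t)\ge m/2.\tag{3}$$

Now let $\mu$ be a probability measure on $\mathbb R^D$, and let $w\ge0$ be a bounded Borel weight that is positive $\mu$-almost everywhere. Put
$$R(x)=T_m\big(w(\cdot)\,|x-\cdot|\big),\qquad F_x(r)=\mu\{y:w(y)|x-y|\le r\}.$$
The function $R$ is Lipschitz by (2). Its sublevel sets are compact, because $F_x(r)\to0$ as $|x|\to\infty$. There are three cases of interest.

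- **DTM.** Here $w=1$.
- **Population RDAD.** Here $\mu=P$ has a bounded density $f$, and $w=f^{1/D}$. We write $R=RDAD(\cdot\,;f,m)$.
- **Empirical RDAD.** Here $\mu$ is the empirical measure of $X_1,\dots,X_N$, and $m=k_{\rm DTM}/N$. The weight is $\hat f(X_i)^{1/D}$ at $X_i$ and zero elsewhere, where $\hat f$ is the $k_{\rm den}$-nearest-neighbor density estimate, assumed finite. We write $R=\widehat{RDAD}$.

For RDAD, $F_x$ is unchanged when the distribution and the point $x$ are translated and dilated together [14, proof of Proposition 4].

### 2.3 Densities without Holes

A density $f$ is *quasi-concave* if every set $\{f\ge t\}$ is convex. For such a density, we call every class other than the one everlasting component *false*.

A density is *log-concave* if $\log f$ is concave, with the value $-\infty$ allowed. Log-concave densities are quasi-concave and bounded, and their superlevel sets at positive levels are bounded. We always take them to be upper semicontinuous.

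## 3 Hollowness

The following quantity measures the largest nearly empty ball that lies between points of high weight.

**Definition 1 (Hollowness).** For $a>0$, let $K_a$ be the closed convex hull of $\{w\ge a\}$. The hollowness of $(\mu,w,m)$ is
$$H=\sup\{ar:\ B(z,r)\subseteq K_a\text{ and }\mu(B(z,r))<m\text{ for some }z\},$$
where $\sup\emptyset=0$.

For RDAD, the product $ar$ is $t^{1/D}r$ with $t=a^D$. This is the expression in the lower bound of [14].

## 4 Properties

We treat voids in Section 4.1, lower-dimensional classes in Section 4.2, and ratios in Section 4.3. Two auxiliary facts are recorded in Section 4.4.

### 4.1 Reliability of Long-Lived Voids

#### 4.1.1 Example

Deep inside the support of a uniform distribution, $F_x(r)=\omega_Dr^D$ for $r\le r_m$, so RDAD equals $\kappa_m$. For a Gaussian, it has nearly this value at the mode, but a smaller value on a sphere in the tail. It therefore reports a void at the densest point.

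**Proposition 1.** *There is $c_D>0$ such that, for all sufficiently small $m$, the RDAD filtration of the standard Gaussian density has a void of persistence at least $c_Dm^{1/D}$.*

#### 4.1.2 Results

The next theorem needs no smoothness, separation or mass concentration assumption.

**Theorem 2 (Converse for Voids).** *For any $\mu,w,m$ as in Section 2.2, every void of $R$ has persistence at most $16H$.*

**Corollary 3.** *If $RDAD(\cdot\,;f,m)$ has a void of persistence greater than $p$, then for some $t>0$, the closed convex hull of $\{f\ge t\}$ contains a ball of probability less than $m$ whose radius $r$ satisfies*
$$t^{1/D}r>p/16.$$
*The same holds for $\widehat{RDAD}$, with the hull of $\{X_i:\hat f(X_i)\ge t\}$ and an open ball containing fewer than $k_{\rm DTM}$ sample points.*

**Corollary 4.** *If $f$ is bounded and quasi-concave, every void of $RDAD(\cdot\,;f,m)$ has persistence at most $16r_m$.*

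Since $\kappa_m\ge r_m/\sqrt2$, the following example shows that Corollary 4 is sharp up to a factor independent of $D$.

**Proposition 5 (Sharpness).** *For all sufficiently small $m$, there is a bounded, radially nonincreasing density whose RDAD filtration has a void with death time at least $\kappa_m$ and birth time $o(\kappa_m)$ as $m\to0$.*

### 4.2 False Holes of Lower Dimension

Below dimension $D-1$, log-concavity places no restriction on the persistences.

**Theorem 6 (Universality).** *Fix $m\in(0,1)$ and $\varepsilon>0$, and let $\phi$ be a continuous function on a closed ball in $\mathbb R^{D-1}$. There are a constant $c$ and a compactly supported log-concave density $f$ on $\mathbb R^D$, with $f^{1/D}$ Lipschitz, such that*
$$W_\infty\Big(\mathrm{Dgm}_k\big(RDAD(\cdot\,;f,m)\big),\ \mathrm{Dgm}_k(\phi+c)\Big)\le\varepsilon\qquad\text{for every }k.$$

One may take $\phi$ to be the distance function of any nonempty compact set, restricted to a ball containing the set. Large round $k$-spheres give the following.

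**Corollary 7.** *For every $m$ and every $0\le k\le D-2$, log-concave densities have false $k$-dimensional RDAD classes of arbitrarily large persistence.*

By Proposition 10 below, these classes also appear in large samples. Any confidence band whose width tends to zero will eventually declare them significant.

### 4.3 Death-to-Birth Ratios

The shift $c$ in Theorem 6 cannot be avoided, because a long-lived false class must be born late.

**Theorem 8 (Bounded Ratios).** *There is a constant $C_D$, depending only on $D$, with the following property. For every log-concave density $f$, every $m$ and every $t>0$, the inclusion*
$$\{RDAD(\cdot\,;f,m)\le t\}\hookrightarrow\{RDAD(\cdot\,;f,m)\le C_Dt\}$$
*is null-homotopic whenever its domain is nonempty. Hence every false class, in every dimension, satisfies $\delta\le C_D\beta$.*

True holes can exceed this bound. For the uniform density on a spherical shell and small $m$, the void is born by time $\kappa_m$, while its death time stays bounded away from zero.

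Proposition 5 shows that log-concavity cannot be weakened to quasi-concavity in Theorem 8.

### 4.4 Further Properties

The first fact is probably folklore. It shows that the false holes of log-concave densities are caused by the weights.

**Proposition 9.** *The DTM function of a log-concave density on $\mathbb R^n$, $n\ge1$, is convex.*

The second is a standard consistency statement, close to the arguments in [14].

**Proposition 10.** *Let $f$ be continuous with compact convex support, and let $X_1,X_2,\dots$ be independent with density $f$. Suppose that $k_{\rm den}/\log N\to\infty$, $k_{\rm den}/N\to0$ and $k_{\rm DTM}/N\to m$. Then, almost surely, the diagrams of $\widehat{RDAD}$ converge in bottleneck distance to those of $RDAD(\cdot\,;f,m)$.*

## 5 Discussion

The experiments of [14] concern loops in the plane. These are voids, so Corollary 3 applies to them directly. For clusters in the plane, or loops in space, a large persistence is not by itself evidence of a feature.

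The densities constructed for Theorem 6 lie close to a hyperplane and have a soft edge. Since data near a lower-dimensional set are common in applications, ratios seem the safer summary there.

Our constants are not optimized. The best constant in Corollary 4 lies between $\sqrt{D/(D+2)}$ and $16$. The constant $C_D$ from our proof is too large to serve as a practical threshold, and we do not know whether it must grow with $D$.

## 6 Conclusion

The RDAD filtration creates false holes, and their size depends on their dimension. For quasi-concave densities, the worst-case persistence of a false void has order $m^{1/D}$. In lower dimensions, even log-concave densities produce arbitrary diagrams up to a shift. For log-concave densities, however, all false classes have bounded death-to-birth ratios.

## Appendix A Proofs

We prove the three theorems first and the propositions last. Proposition 9 is used in Appendix A.2, and its proof is independent of the other results. Lemmas are proved after the theorem that uses them.

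### A.1 Proofs of Theorem 2 and its Corollaries

**Proof of Theorem 2.** Assume $H<\infty$, and fix $\lambda>H$ and $s'>s+16\lambda$. Consider a $(D-1)$-cycle in $\{R\le s\}$.

By Lemma 11 below, every point outside the open set $U=\{R<s'\}$ is joined to infinity by a path that misses the cycle. So the cycle has winding number zero around every point outside $U$. By Alexander duality, it bounds in $U$. The map on $H_{D-1}$ from level $s$ to level $s'$ is therefore zero. Now let $\lambda\downarrow H$. ∎

**Lemma 11 (Escape Path).** *If $\lambda>H$, every point $x$ is joined to infinity by a path on which $R\ge R(x)-16\lambda$.*

The path consists of mirror images of $x$ in a moving hyperplane. The underlying link between reflections and polar bodies is the one used for flowers of convex sets in [11].

**Proof.** Translate so that $x=0$. We may assume $R(0)>16\lambda$, since otherwise any ray will do.

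Suppose first that $0\notin K_a$ for every $a$. By separation and compactness of the sphere, some unit vector $u$ satisfies $u\cdot y\le0$ on $\{w>0\}$. Moving along the ray in direction $u$ increases the distance to each such $y$, so this ray works by (2).

Otherwise, since $K_a$ is empty for large $a$, there is $a_0$ with $0\notin K_{a_0}$ and $0\in K_{a_0/2}$. Put
$$a_j=2^{-j}a_0,\qquad K^j=K_{a_j},\qquad \rho_j=4\lambda/a_j .$$
For a point $\gamma$, consider the condition
$$|\gamma|\le4\rho_j\quad\text{and}\quad|\gamma-y|\ge|y|\ \text{ for all }y\in K^j.\tag{4}$$
Since $w<a_j$ off $K^j$, condition (4) gives $w(y)|y|\le w(y)|\gamma-y|+16\lambda$ for all $y$. Hence $R(\gamma)\ge R(0)-16\lambda$ by (2). It suffices to construct a path each of whose points satisfies (4) for some $j$.

We choose unit vectors $u_j$ with $u_j\cdot y\le\rho_j$ on $K^j$, and pass through the points $2\rho_ju_j$ in turn. To start, take $u_0$ with $u_0\cdot y\le0$ on $K^0$. The segment from $0$ to $2\rho_0u_0$ satisfies (4) with $j=0$.

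Given $u_j$, let $B_j=B(\tfrac32\rho_ju_j,\tfrac12\rho_j)$. Every $y\in B_j$ has $u_j\cdot y>\rho_j$ and $|y|<2\rho_j$. Thus $y\notin K^j$, and $w(y)|y|\le8\lambda$. Since $R(0)>8\lambda$, (3) gives $\mu(B_j)<m$.

The radius of $B_j$ times $a_{j+1}$ equals $\lambda>H$. So $B_j$ contains a point $z\notin K^{j+1}$. As $K^{j+1}$ is closed, convex and contains $0$, there is a vector $p$ with
$$p\cdot z=1,\qquad p\cdot y\le1\ \text{ on }K^{j+1}.$$
Then $|p|\ge1/|z|>1/\rho_{j+1}$, so $u_{j+1}=p/|p|$ satisfies $u_{j+1}\cdot y\le\rho_{j+1}$ on $K^{j+1}$.

Let $q$ run along the broken line from $u_j/\rho_j$ to $p$ to $u_{j+1}/\rho_{j+1}$. The inequality $q\cdot y\le1$ for $y\in K^j$ holds at the three vertices, and hence throughout. Also $|q|\ge1/\rho_{j+1}$, because $q\cdot z\ge1$ on the first segment and the second segment is radial.

The point $\gamma=2q/|q|^2$ therefore moves continuously from $2\rho_ju_j$ to $2\rho_{j+1}u_{j+1}$, with $|\gamma|\le4\rho_j$. Moreover,
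$$|\gamma-y|^2-|y|^2=\frac{4(1-q\cdot y)}{|q|^2}\ge0\qquad(y\in K^j).$$
This is (4).

The concatenated path is unbounded. Since $R$ has compact sublevel sets, once the path is far enough out it may be continued by an outward ray. ∎

Corollary 3 restates Theorem 2 using Definition 1.

**Proof of Corollary 4.** An open ball in the closure of the convex set $\{f\ge a^D\}$ lies in that set. If its radius is $r$ and its probability is less than $m$, then $a^D\omega_Dr^D<m$. Hence $H\le r_m$. ∎

### A.2 Proof of Theorem 6

We perturb the uniform density on a cylinder in two ways, by softening its rim and by giving it a concave lid. The two first-order effects will cancel except for a multiple of $\phi$. Flattening the cylinder then magnifies what remains.

Put $n=D-1$ and $\sigma=m^{1/n}$. On $\mathbb R^n$, let
$$\Pi=\bar B(0,1-\sigma),\qquad k(v)=(\sigma^2-|v|^2)_+ .$$
After an affine change of its variable, $\phi$ is defined on $\Pi$. By stability, we may assume that $\phi$ is a polynomial.

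**Step 1: the perturbed cylinder.** Define
$$\Theta(x,\tau)=\int_{S^{n-1}}\int_0^1s^D\big(\tau-s^2|x-\theta|^2\big)_+\,ds\,d\theta,$$
where $d\theta$ is surface measure, or counting measure if $n=1$. By Lemma 12 below, there is a smooth function $V$ on $B(0,1+\sigma/2)$, with positive definite Hessian, such that $V*k=\Theta(\cdot,\sigma^2)$ on $\Pi$.

Convolution with $k$ preserves the degree of a polynomial and multiplies its leading homogeneous part by $\int k>0$. So there is a polynomial $\psi$ with $\psi*k=\phi$. Fix $\lambda>0$ so small that $b=-V-\lambda\psi$ is concave on $\bar B(0,1+\sigma/4)$. Then
$$b*k+\Theta(\cdot,\sigma^2)=-\lambda\phi\quad\text{on }\Pi.\tag{5}$$

For small $\eta>0$ and $(y,z)\in\mathbb R^n\times\mathbb R$ with $|y|\le1+\eta$, let
$$w_\eta(y,z)=\Big(\min\Big\{1,\ \frac{1+\eta-|y|}{\eta},\ \frac z{\eta^2},\ \frac{1+\eta b(y)-z}{\eta^2}\Big\}\Big)_+ ,$$
and let $w_\eta=0$ elsewhere. This function is Lipschitz. Its support is a convex subset of $\bar B(0,2)\times[0,2]$, on which it is concave. Let $w_0$ be the indicator of $\bar B(0,1)\times[0,1]$.

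Put $M_\eta=\int w_\eta^D$. For $x\in\mathbb R^n$, let
$$\Sigma_\eta(x)=T_m\big(w_\eta(y,z)\,|x-y|\big),$$
computed under the density $w_\eta^D/M_\eta$. In particular, $\Sigma_0$ is the DTM function of the uniform density on the unit ball of $\mathbb R^n$.

**Step 2: first-order expansion.** Outside a set of volume $O(\eta^2)$, the function $w_\eta$ takes the following values:

- $1$, when $|y|\le1$ and $0\le z\le1+\eta b(y)$;
- $s$, when $|y|=1+\eta(1-s)$ with $0<s<1$, and $0\le z\le1$;
- $0$, otherwise.

Hence $M_\eta=\omega_n+\eta M'+O(\eta^2)$ for a constant $M'$. Likewise, uniformly for $|x|\le2$ and $0\le\tau\le16$,
$$\int w_\eta^D\big(\tau-w_\eta^2|x-y|^2\big)_+\,dy\,dz=I_0+\eta I_1+O(\eta^2),$$
where
$$I_0=\int_{|y|\le1}(\tau-|x-y|^2)_+dy,\qquad I_1=\int_{|y|\le1}b(y)(\tau-|x-y|^2)_+dy+\Theta(x,\tau).$$
Since $w_\eta|x-y|\le4$, formula (1) gives
$$\Sigma_\eta(x)^2=\max_{0\le\tau\le16}\,(J_0+\eta J_1)(x,\tau)+O(\eta^2),$$
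with the continuous functions
$$J_0=\tau-\frac{I_0}{m\omega_n},\qquad J_1=\frac{M'I_0}{m\omega_n^2}-\frac{I_1}{m\omega_n}.$$

The function $J_0(x,\cdot)$ has a unique maximizer $\tau_0(x)$, namely the squared radius of the ball around $x$ that holds a fraction $m$ of the unit ball. By compactness and uniqueness, $\tau_0$ is continuous, and any maximizers $\tau_\eta(x)$ of $J_0+\eta J_1$ converge to it uniformly. Moreover,
$$\eta J_1(x,\tau_0(x))\le\max_\tau(J_0+\eta J_1)-\max_\tau J_0\le\eta J_1(x,\tau_\eta(x)).$$
As $\Sigma_0>0$, it follows that, uniformly on $\bar B(0,2)$,
$$\Sigma_\eta=\Sigma_0+\eta\Sigma'+o(\eta),\qquad\Sigma'(x)=\frac{J_1(x,\tau_0(x))}{2\Sigma_0(x)}.$$

On $\Pi$ we have $\tau_0=\sigma^2$, and both $\Sigma_0$ and $I_0(\cdot,\sigma^2)$ are constant. By (5), $\Sigma'=\alpha\phi+\alpha'$ on $\Pi$, for constants $\alpha>0$ and $\alpha'$. Thus $\bar\phi=(\Sigma'-\alpha')/\alpha$ is a continuous extension of $\phi$ to $\bar B(0,2)$. For suitable constants $c_\eta$, we have uniformly
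$$\frac{\Sigma_\eta}{\alpha\eta}=c_\eta+\Psi_\eta+o(1),\qquad\text{where }\ \Psi_\eta=\frac{\Sigma_0-\Sigma_0(0)}{\alpha\eta}+\bar\phi.\tag{6}$$

**Step 3: the diagrams of $\Psi_\eta$ converge to those of $\phi$.** The function $\Sigma_0$ is radial, and it is convex by Proposition 9. It exceeds $\Sigma_0(0)$ outside $\Pi$ by (1), because there the balls of radius close to $\sigma$ protrude from the unit ball.

Given $\varepsilon'>0$, choose $\gamma\in(0,1)$ so that $\bar\phi$ varies by at most $\varepsilon'$ over distances at most $\gamma$. Let $x'$ lie on the segment from $x$ to its nearest point in $\Pi$.

If $|x-x'|\le\gamma$, then $\Psi_\eta(x')\le\Psi_\eta(x)+\varepsilon'$. If $|x-x'|>\gamma$, convexity gives
$$\Sigma_0(x)-\Sigma_0(x')\ge\Sigma_0\big((1-\sigma+\gamma)e_1\big)-\Sigma_0(0)>0.$$
Since $\bar\phi$ is bounded, $\Psi_\eta(x')\le\Psi_\eta(x)$ for all such pairs once $\eta$ is small.

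Now $\Psi_\eta=\phi$ on $\Pi$. So the inclusion of $\Pi$ and the radial retraction onto $\Pi$ induce an $\varepsilon'$-interleaving of the homology modules of $\phi$ and $\Psi_\eta$.

**Step 4: flattening.** Put $\nu=(\alpha\eta)^D/M_\eta$, and define
$$f(y,z)=\Big(\frac{w_\eta(y,z/\nu)}{\alpha\eta}\Big)^D .$$
This is a compactly supported log-concave probability density, and $f^{1/D}$ is Lipschitz. With $T_m$ still computed under $w_\eta^D/M_\eta$,
$$RDAD\big((x,\zeta);f,m\big)=\frac1{\alpha\eta}\,T_m\Big(w_\eta(y,z)\sqrt{|x-y|^2+(\zeta-\nu z)^2}\Big).$$
Let $\tilde R$ be the same expression with $\nu z$ replaced by $0$. By (2), the two functions differ on all of $\mathbb R^D$ by at most $2\nu/(\alpha\eta)=O(\eta^{D-1})$.

Moving a point straight to its nearest point in $\bar B(0,2)\times\{0\}$ does not increase its distance to any point of that set, so it does not increase $\tilde R$. Hence $\tilde R$ has the same diagrams as its restriction to that set, which is $\Sigma_\eta/(\alpha\eta)$. By (6) and Step 3, the theorem holds with $c=c_\eta$ for small $\eta$. ∎

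**Lemma 12 (Convex Deconvolution).** *There is a smooth function $V$ on $B(0,1+\sigma/2)\subset\mathbb R^n$, with positive definite Hessian, such that $V*k=\Theta(\cdot,\sigma^2)$ on $\Pi$.*

**Proof.** We write $\Theta(\cdot,\sigma^2)$ as a positive mixture of exponentials, which are eigenfunctions of convolution. Below, $c_1,c_2,c_3$ are positive constants.

For $x\in\Pi$ and $|\theta|=1$, we have $|x-\theta|\ge\sigma$. So the inner integral in $\Theta(x,\sigma^2)$ runs over $0\le s\le\sigma/|x-\theta|$. Evaluating it, and using $D+1=n+2$, gives
$$\Theta(x,\sigma^2)=c_1\int_{S^{n-1}}|x-\theta|^{-n-2}d\theta .$$
The Poisson kernel $(1-|x|^2)|x-\theta|^{-n}$ has average $1$ over the sphere, also for $n=1$. In addition, $\Delta_x|x-\theta|^{-n}=2n|x-\theta|^{-n-2}$. Therefore
$$\Theta(x,\sigma^2)=c_2\,\Delta\frac1{1-|x|^2}.$$

Let $\Xi=\sqrt{2W}Z$, where $W$ is a standard exponential variable and $Z$ is an independent standard Gaussian vector in $\mathbb R^n$. For $|x|<1$,
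$$E\,e^{\Xi\cdot x}=E\,e^{W|x|^2}=\frac1{1-|x|^2}.$$
Hence $\Theta(x,\sigma^2)=c_2E[|\Xi|^2e^{\Xi\cdot x}]$ on $\Pi$. Also $E\,e^{a|\Xi|}<\infty$ for $a<1$, because $e^{a|\xi|}$ is bounded by a finite sum of terms $e^{\xi\cdot x}$ with $|x|<1$.

Let $\hat k(\xi)=\int k(v)e^{\xi\cdot v}dv$. Restricting this integral to $\xi\cdot v\ge\sigma|\xi|/2$ gives $\hat k(\xi)\ge c_3e^{\sigma|\xi|/2}$. Consequently
$$V(y)=c_2\,E\Big[\frac{|\Xi|^2e^{\Xi\cdot y}}{\hat k(\Xi)}\Big]$$
converges, with all its derivatives, locally uniformly for $|y|<1+\sigma/2$. Its Hessian is a positive mixture of the matrices $\Xi\Xi^\top$, and is positive definite because $\Xi$ has a density. Tonelli's theorem gives $V*k=\Theta(\cdot,\sigma^2)$ on $\Pi$. ∎

### A.3 Proof of Theorem 8

Write $R=RDAD(\cdot\,;f,m)$ and $h=f^{-1/D}$. The function $h$ takes values in $(0,\infty]$ and is bounded away from zero. It is lower semicontinuous and log-convex, hence convex. We have $F_x(r)=P(\mathcal A_x(r))$, where
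$$\mathcal A_x(r)=\{y:\ h(y)<\infty,\ |x-y|\le r\,h(y)\}.$$

We shall contract each sublevel set through a convex core. For $r,q>0$, let $Q(r,q)$ be the set of points $z$ for which there are $\ell>0$ and a compact convex set $S=-S$ with
$$S\subseteq\bar B(0,r),\qquad\operatorname{vol}S\ge q,\qquad h\le\ell\ \text{ on }z+\ell S.\tag{7}$$
The sets $z+\ell S$ play the role of Macbeath regions [10].

**Proof of Theorem 8.** Lemmas 13–15 below provide constants $c\in(0,1)$ and $C\ge3$, depending only on $D$, for which the following hold.

1. For all $x$ and $r$, we have $F_x(Cr)\ge\min\{1,2F_x(r)\}$.
2. If $F_x(r)\ge q$, then some $z\in Q(r,cq)$ satisfies $|x-z|\le4r\,h(y)$ for all $y\in\mathcal A_x(r)$.
3. The set $Q(r,q)$ is convex, and $F_z(2r)\ge2^{-D}q$ for every $z$ in it.

Put $r=\sqrt2\,Ct$, and let $Q$ be the closure of $Q(r,cm)$. Choose an integer $j$ with $2^j\ge2^D/c$. Property 3, followed by $j$ applications of property 1, shows that $R\le2C^jr$ on $Q(r,cm)$. By continuity, the same holds on $Q$.

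Suppose $R(x)\le t$. By (3) and property 1, $F_x(r)\ge m$. By property 2, $Q$ is nonempty, and the nearest point $\pi(x)$ of $Q$ satisfies
$$|x-\pi(x)|\le4r\,h(y)\qquad\text{for all }y\in\mathcal A_x(r).$$
For every $x'$ on the segment from $x$ to $\pi(x)$, it follows that $\mathcal A_x(r)\subseteq\mathcal A_{x'}(5r)$. Hence $R(x')\le5r\le2C^jr$.

The projection $\pi$ is continuous. So these segments deform $\{R\le t\}$ into the convex set $Q$, which then contracts to a point. The whole homotopy stays in $\{R\le C_Dt\}$, with $C_D=2\sqrt2\,C^{j+1}$. ∎

**Lemma 13 (The Core).** *Property 3 holds.*

**Proof.** Let $(z_i,\ell_i,S_i)$ satisfy (7) for $i=0,1$, and let $\lambda_0,\lambda_1\ge0$ sum to $1$. Put
$$z=\sum_i\lambda_iz_i,\qquad\ell=\sum_i\lambda_i\ell_i,\qquad S=\sum_i\frac{\lambda_i\ell_i}{\ell}S_i .$$
Then $S=-S\subseteq\bar B(0,r)$, and $\operatorname{vol}S\ge q$ by the Brunn–Minkowski inequality. Convexity of $h$ gives $h\le\ell$ on $z+\ell S=\sum_i\lambda_i(z_i+\ell_iS_i)$. So $Q(r,q)$ is convex.

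Now let $(z,\ell,S)$ satisfy (7), and put $h_0=h(z)\le\ell$. For $v\in S$, convexity gives
$$h(z+h_0v)\le\Big(1-\frac{h_0}\ell\Big)h_0+\frac{h_0}\ell\,h(z+\ell v)\le2h_0 .$$
The same bound holds for $-v$, so log-convexity gives $h(z+h_0v)\ge h_0/2$. Thus $z+h_0S$ lies in $\mathcal A_z(2r)$ and has probability at least $2^{-D}q$. ∎

The remaining two lemmas share a normalization. Fix $x$ and $r$ with $\mathcal A=\mathcal A_x(r)$ nonempty. Choose a point of $\mathcal A$ where $h$ is at most twice its infimum over $\mathcal A$. Translate and dilate the distribution so that this point is $0$ and $h(0)=1$. A dilation multiplies $h$, $\ell$ and all distances by the same factor, so it does not affect properties 1 and 2. We then have
$$|x|\le r,\qquad\text{and}\qquad h(y)\ge\tfrac12,\quad|y|\le3r\,h(y)\quad\text{for }y\in\mathcal A.\tag{8}$$
Put $G=\{h\le2\}$ and $G_s=G\cap\bar B(0,s)$. These are compact convex sets containing $0$.

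We also use the following growth bound for a log-convex function $\chi$ on $[0,\infty)$ with $0<\chi(0)<\infty$:
$$\chi(\rho')\ge a\chi(0)\quad\Longrightarrow\quad\chi(\rho)\ge a^{\rho/\rho'-1}\chi(\rho')\quad\text{for }\rho\ge\rho'>0.\tag{9}$$

**Lemma 14 (Distance to the Core).** *In this normalization, $F_x(r)\le C_1\operatorname{vol}G_r$, where $C_1\ge1$ depends only on $D$. Property 2 holds with $c=4^{-D}/C_1$.*

**Proof.** Fix a unit vector $\theta$. Put $\chi(\rho)=h(\rho\theta)$ and $\rho_1=\sup\{\rho:\chi(\rho)\le2\}$. The radial function of $G_r$ in direction $\theta$ is $g=\min\{\rho_1,r\}$. We bound the integral of $\chi^{-D}\rho^{D-1}$ over $\{\rho:\rho\theta\in\mathcal A\}$ in two parts.

On the part with $\rho\le\rho_1$, (8) gives $\rho\le6g$ and $\chi\ge1/2$. It contributes at most $12^Dg^D/D$.

Next let $\rho_2>\rho_1$ with $\rho_2\theta\in\mathcal A$. Applying (9) with $a=2$ and $\rho'\downarrow\rho_1$ shows that $\rho_1>0$ and $\chi(\rho_2)\ge2^{\rho_2/\rho_1}\ge\rho_2/\rho_1$. Together with (8), this gives $\rho_2/\chi(\rho_2)\le3g$. Applying (9) with $\rho'=\rho_2$ now yields
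$$\int_{\rho_2}^\infty\chi^{-D}\rho^{D-1}d\rho\le(3g)^D\int_1^\infty2^{-D(v-1)}v^{D-1}dv .$$
Let $\rho_2$ decrease to its infimum, add the two parts, and integrate over $\theta$. Since $\operatorname{vol}G_r=D^{-1}\int g^Dd\theta$, the first claim follows.

For the second claim, Fubini's theorem gives
$$\int_{G_r}\operatorname{vol}\big(G_r\cap(2z-G_r)\big)\,dz=2^{-D}(\operatorname{vol}G_r)^2 .$$
So for some $z\in G_r$, the symmetric set $E=(G_r-z)\cap(z-G_r)$ has volume at least $2^{-D}\operatorname{vol}G_r$. Its diameter is at most $2r$, so $E\subseteq\bar B(0,r)$.

Taking $\ell=2$ and $S=E/2$ in (7) shows that $z\in Q(r,cq)$. Finally, (8) gives $|x-z|\le2r\le4r\,h(y)$ for $y\in\mathcal A$. ∎

**Lemma 15 (Doubling the Mass).** *Property 1 holds with $C=32(A+1)$, where $A=4^{D+1}C_1$.*

**Proof.** We may assume that $\mathcal A$ is nonempty, and normalize as above. There are three cases.

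*Case 1: $h>1/32$ on $G_{Ar}$, and $G=G_{Ar}$.* If $|y|\le Ar$, then $h(y)>1/32$, so $|x-y|\le Cr\,h(y)$. If $|y|>Ar$, then (9) gives $h(y)\ge2^{|y|/(Ar)}\ge|y|/(Ar)$, so $|x-y|\le2|y|\le Cr\,h(y)$. Hence $F_x(Cr)=1$.

*Case 2: $h>1/32$ on $G_{Ar}$, and $G\ne G_{Ar}$.* As in Case 1, $G_{Ar}\subseteq\mathcal A_x(Cr)$. Choose $y\in G$ with $|y|=Ar$. For integers $0\le i\le A/2$, the sets $(i/A)y+\frac12G_r$ lie in $G_{Ar}$ and have disjoint interiors. Since $f\ge2^{-D}$ on $G$, Lemma 14 gives
$$F_x(Cr)\ge4^{-D}\frac A2\operatorname{vol}G_r\ge2F_x(r).$$

*Case 3: $h(y^*)\le1/32$ for some $y^*\in G_{Ar}$.* We compare masses along each ray from $y^*$. Put $\chi(\rho)=h(y^*+\rho\theta)$, and suppose that $y^*+\rho_2\theta\in\mathcal A$. By (8),
$$\chi(\rho_2)\ge\tfrac12\ge16\chi(0),\qquad\rho_2\le(3+2A)\,r\chi(\rho_2).$$
Log-convexity gives $\chi(\rho_2/2)\le\chi(\rho_2)/4$. As $\chi$ is continuous on $[0,\rho_2]$, there is $\lambda\in[\frac12,1)$ such that $\rho_3=\lambda\rho_2$ satisfies $\chi(\rho_3)=\chi(\rho_2)/4$.

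For $\rho\ge\rho_3$, (9) with $a=4$ gives $\chi(\rho)\ge(\rho/\rho_3)\chi(\rho_3)\ge1/8$. Therefore
$$|x-y^*-\rho\theta|\le(A+1)r+\rho\le\big[8(A+1)+4(3+2A)\big]r\chi(\rho)\le Cr\chi(\rho).$$
So all the mass on the ray beyond $\rho_3$ is counted in $F_x(Cr)$.

For $\rho\ge\rho_2$, convexity of $\log\chi$ shows that its increment over $[\lambda\rho,\rho]$ is at least its increment over $[\lambda\rho_2,\rho_2]$. That is, $\chi(\lambda\rho)\le\chi(\rho)/4$. Hence
$$\int_{\rho_3}^\infty\chi^{-D}\rho^{D-1}d\rho=\lambda^D\int_{\rho_2}^\infty\chi(\lambda\rho)^{-D}\rho^{D-1}d\rho\ge2^D\int_{\rho_2}^\infty\chi^{-D}\rho^{D-1}d\rho .$$
Let $\rho_2$ decrease to its infimum on the ray, and integrate over $\theta$. This gives $F_x(Cr)\ge2^DF_x(r)$. ∎

### A.4 Proofs of Propositions 1 and 5

**Proof of Proposition 1.** Write the Gaussian density as $\varphi(|y|)$, and let $u(\rho)=\varphi(\rho)\rho^D$. In polar coordinates,
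$$F_0(r)=D\omega_D\int_{\{u\le r^D\}}u\,\frac{d\rho}\rho,\qquad\text{and}\qquad u\,\frac{d\rho}\rho=\frac{|du|}{|D-\rho^2|}.$$
As $r\to0$, the set $\{u\le r^D\}$ consists of an interval shrinking to $0$ and a half-line receding to infinity. Hence $F_0(r)\sim\omega_Dr^D$, and (1) gives $R(0)\sim\kappa_m$ as $m\to0$.

Next define $L$ by $\varphi(L)L^{-D}=e\,r_m^D$, so that $L\to\infty$ as $m\to0$. Put $x=Le_1$ and substitute $y=x+v/L$. The density at $y$ is $\varphi(L)e^{-v_1-|v|^2/(2L^2)}$. By Fatou's lemma, for $s>0$,
$$\liminf_{m\to0}\frac{F_x(r_ms)}m\ge\frac e{\omega_D}\Phi\Big(\frac{s^D}e\Big),\qquad\text{where }\ \Phi(a)=\int_{\{e^{-v_1}|v|^D<a\}}e^{-v_1}dv.\tag{10}$$

We claim that $\Phi(a)>\omega_Da$ for $0<a\le1/e$. For a unit vector $\theta$, the function $u=e^{-\rho\theta_1}\rho^D$ increases on $[0,1]$ from $0$ to at least $1/e$. Let $\rho(u,\theta)$ be its inverse there. Using $1/(D-t)\ge1/D+t/D^2$, we obtain
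$$\Phi(a)\ge\int_{S^{D-1}}\int_0^a\frac{du\,d\theta}{D-\theta_1\rho(u,\theta)}\ge\omega_Da+\frac1{D^2}\int_{S^{D-1}}\int_0^a\theta_1\rho(u,\theta)\,du\,d\theta .$$
The function $\rho(u,\theta)$ is strictly increasing in $\theta_1$. Pairing $\theta$ with $-\theta$ shows that the last integral is positive, which proves the claim.

The right side of (10) thus exceeds $s^D$ for $0<s\le1$. In particular, $F_x(r_m)\ge m$ for small $m$. By (1) and Fatou's lemma for bounded integrands,
$$\limsup_{m\to0}\frac{R(x)^2}{r_m^2}<\int_0^1(1-s^D)\,2s\,ds=\frac{\kappa_m^2}{r_m^2}.$$
By symmetry, $R$ is constant on the sphere of radius $L$. Its value there is smaller than $R(0)$ by at least a fixed multiple of $r_m$, which gives the void. ∎

**Proof of Proposition 5.** For large $L$, let
$$f(y)=\frac1{M_L}\big(1+(|y|-L)_+\big)^{-D}\,\mathbf 1\{|y|\le L+\sqrt L\},$$
where $M_L\ge\omega_DL^D$ is the normalizing constant. By continuity, for small $m$ we can choose $L$ with $mM_L=\sqrt{\log L}$, in such a way that $L\to\infty$ as $m\to0$.

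Points of the support with $|y|>L$ have weighted distance from $0$ at least $M_L^{-1/D}L/(1+\sqrt L)$. This exceeds $r_m$ for large $L$. So $F_0(r)=\omega_Dr^D$ for $r\le r_m$, and $R(0)=\kappa_m$.

Now let $|x|=L$. Consider the points $y=x+v$ for which $|v|\le\sqrt L$ and the angle between $v$ and $x$ is at most $\pi/3$. They satisfy $|v|/2\le|y|-L\le|v|$, so their weighted distances from $x$ are at most $2M_L^{-1/D}$. Their total probability is at least
$$\frac{c}{M_L}\int_0^{\sqrt L}\frac{\rho^{D-1}}{(1+\rho)^D}\,d\rho\ge\frac{c'\log L}{M_L}\ge m$$
for large $L$, where $c,c'>0$ depend only on $D$. By (3),
$$R(x)\le2M_L^{-1/D}=2m^{1/D}(\log L)^{-1/(2D)}=o(\kappa_m).\qquad∎$$

### A.5 Proofs of the Properties in Section 4.4

**Proof of Proposition 9.** A measure with a log-concave density satisfies $P(\lambda A+(1-\lambda)B)\ge P(A)^\lambda P(B)^{1-\lambda}$ for convex sets $A,B$ and $0<\lambda<1$ [5, 12]. Hence $\{(x,r):P(\bar B(x,r))\ge q\}$ is convex for each $q\in(0,1)$. This set is the epigraph of $x\mapsto F_x^{-1}(q)$. An $L^2$ average of nonnegative convex functions is convex. ∎

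**Proof of Proposition 10.** Let $K$ be the support. Moving a point straight to its projection on $K$ increases neither function, so it suffices to prove uniform convergence on $K$.

For a uniformly continuous density, the conditions on $k_{\rm den}$ imply $\|\hat f-f\|_\infty\to0$ almost surely [8]. By (2), we may therefore replace $\hat f$ by $f$ in the empirical weights.

In the last expression of (1), we may then restrict to $\tau\le\|f\|_\infty^{2/D}(\operatorname{diam}K)^2$. The integrand $(\tau-f(y)^{2/D}|x-y|^2)_+$ is continuous on a compact set of triples $(x,\tau,y)$. So its empirical averages converge almost surely, uniformly in $(x,\tau)$. Since $k_{\rm DTM}/N\to m$, the maxima converge uniformly in $x$. ∎
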